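# ITERATIVE ALGORITHMS THAT REMAIN STABLE UNDER COUPLING SOLVE MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove converses to the strong convergence theorems for viscosity and hybrid steepest descent methods. Our algorithms form each iterate as an arbitrary continuous function of the resolvent values at earlier iterates, with prescribed resolvent parameters. An algorithm is called stable if, for every continuous pseudocontractive self-mapping of the whole space that has a fixed point, its iterates converge strongly to a fixed point which finitely many evaluation errors cannot change. Suppose that four copies of an algorithm, coupled only through the mapping, form a stable algorithm. We show that the limit then solves a variational inequality for an everywhere defined, maximal and strictly monotone operator. This operator is Lipschitzian and strongly monotone exactly when the limit of the four copies is Lipschitzian under translations of the mapping. For a stable affine algorithm in dimension at least three, one copy already forces a continuous affine strongly monotone operator.

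*Mathematics Subject Classification:* 47H05, 47H09, 47J20, 47J25.

*Keywords:* Converse theorem, pseudocontractive mapping, hybrid steepest descent, maximal monotone operator, variational inequality.

## 1. Introduction

In what follows, $H\neq\{0\}$ is a real Hilbert space, and $Fix(T)$ stands for the fixed point set of $T:H\to H$. The mapping $T$ is *pseudocontractive* if $I-T$ is monotone, that is,
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\quad\forall x,y\in H.$$
Every nonexpansive mapping has this property. When a pseudocontractive $T$ is continuous, its resolvents $T_r=(I+r(I-T))^{-1}$, $r>0$, are nonexpansive.

In 2000, Moudafi [13] replaced the anchor in Halpern's iteration [8] by a contraction. In 2001, Yamada [19] introduced the hybrid steepest descent method
$$x_{n+1}=(I-\alpha_n\mu F)Sx_n$$
for a nonexpansive $S$ and a $\rho$-Lipschitzian, $\eta$-strongly monotone $F$. Marino and Xu [12] combined Moudafi's contraction with a strongly positive linear operator, and Tian [18] combined it with a nonlinear $F$.

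In 2019, Jung [9] treated a continuous pseudocontractive $T$ with $Fix(T)\ne\emptyset$. On the whole space his algorithm reads
$$x_{n+1}=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_{r_n}x_n,\tag{1.1}$$
where $V$ is $l$-Lipschitzian, $0<\mu<2\eta/\rho^2$ and $0\le\gamma l<1-\sqrt{1-\mu(2\eta-\mu\rho^2)}$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$, and let both sequences have bounded variation. By [9, Theorem 3.2], for any $x_0$ the iterates converge strongly to the solution of
$$p\in Fix(T),\qquad\langle Gp,q-p\rangle\ge0,\quad\forall q\in Fix(T),\tag{1.2}$$
where $G=\mu F-\gamma V$.

Each of these successively more general algorithms ends at (1.2) with a Lipschitzian and strongly monotone $G$. Suzuki [17] and Aoyama and Kimura [1] partly explained this by deducing the convergence of such schemes from that of Halpern's, and Chen [3] recently derived several anchored methods from one regularization principle. In these works the regularizing operator is part of the given formula. This suggests the converse problem.

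**Question.** If an algorithm is not given by any particular formula, does its convergence force a monotone variational inequality? When does it force the Lipschitz continuity and strong monotonicity assumed in [9, 18, 19]?

Our answer rests on three properties of (1.1) that can be stated without mentioning $V$ or $F$.

- It is *stable*: for every $T$, the iterates converge strongly to a fixed point which is unaffected by finitely many evaluation errors.
- It remains stable under *coupling*: if $T$ acts on $H^N$, one may run a separate copy of (1.1) in each coordinate. The reason is that the assumptions on $V$ and $F$ pass to direct sums.
- Its limit, also for coupled copies, is Lipschitzian under translations of $T$.

We consider all algorithms with prescribed $r_n$ in which each iterate is a continuous function of the earlier evaluations. Theorem 3.1 shows that stability of four coupled copies forces (1.2) with an everywhere defined, possibly set-valued, maximal and strictly monotone $G$. Theorem 3.2 shows that the third property, for four copies, is then equivalent to $G$ being Lipschitzian and strongly monotone. Thus every such algorithm with the three properties has the same limits as an instance of (1.1). Theorem 3.3 shows that for affine algorithms and $\dim H\ge3$, the first property alone forces a continuous affine strongly monotone $G$. All three theorems also hold for algorithms designed only for nonexpansive mappings.

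The closest ideas known to us come from the theory of choice. The preparatory Lemma 2.6 shows that limits satisfy Nash's independence of irrelevant alternatives [14], whose relation to revealed preference was studied by Peters and Wakker [16]. Lensberg [11] derived additively separable objectives from the consistency of bargaining solutions across populations. Debreu and Koopmans [5] showed that a separable quasiconvex function has at most one nonconvex summand. Theorem 3.1 is in the spirit of these results, but its operator need not have a potential, and its regularity must be extracted from convergence. The use of projective geometry in Theorem 3.3 follows an idea of Kakutani and Mackey [10].

## 2. Preliminaries and lemmas

In this section $X$ is a real Hilbert space with closed unit ball $\mathbb B$. The metric projection onto a nonempty closed convex set $K$ is written $P_K$, and $\rightharpoonup$ denotes weak convergence. An operator $G:X\to2^X$ is

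(i) *strictly monotone* if $\langle g-g',x-y\rangle>0$ whenever $x\ne y$, $g\in Gx$ and $g'\in Gy$;

(ii) *of type* $(S)_+$ if $y_j\rightharpoonup x$, $g_j\in Gy_j$ and $\limsup\langle g_j,y_j-x\rangle\le0$ imply $y_j\to x$.

We use the following standard facts (see [2]). A continuous monotone mapping on $X$ is maximal monotone. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator is surjective if it is strongly monotone or has bounded domain. By Kirszbraun's theorem, a nonexpansive mapping from a subset of $X$ into $X$ extends nonexpansively to $X$.

**Lemma 2.1.** ([20]; [9, Lemma 2.2]) *If $T:X\to X$ is continuous and pseudocontractive and $r>0$, then $T_r$ is defined on $X$, single-valued and firmly nonexpansive. Moreover, $Fix(T_r)=Fix(T)$, and this set is closed and convex.*

The next lemma is a form of the fundamental theorem of projective geometry.

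**Lemma 2.2.** ([6]) *Let $E,E'$ be real vector spaces. Suppose that an injective map from the projective space of $E$ into that of $E'$ takes collinear points to collinear points, and that its image is not contained in a line. Then it is induced by an injective linear map $E\to E'$.*

**Lemma 2.3.** *Let $A:X\to X$ be continuous and monotone with $A^{-1}0\ne\emptyset$, and let $\delta>0$.*

(i) *There is a continuous monotone $A':X\to\delta\mathbb B$ such that $A'x=Ax$ whenever $\|Ax\|\le\delta$.*

(ii) *For every finite $E\subset X$ and $\kappa>0$, there is a continuous monotone $B:X\to\delta\mathbb B$ which vanishes on a neighborhood of $A^{-1}0$ and satisfies $\|Bx-A'x\|\le\kappa$ on $E$.*

*Proof.* (i) Let $N_{\delta\mathbb B}$ be the normal cone operator of $\delta\mathbb B$. The operator $A^{-1}+N_{\delta\mathbb B}$ is maximal monotone with bounded domain, so its inverse $A'$ is monotone and everywhere defined. We have $a\in A'x$ exactly when $\|a\|\le\delta$ and $a=A(x-\lambda a)$ for some $\lambda\ge0$, with $\lambda=0$ if $\|a\|<\delta$.

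Let $(x,a,\lambda)$ and $(x_k,a_k,\lambda_k)$ be such triples, with $x_k\to x$. Monotonicity of $A$ gives
$$\langle a_k-a,x_k-x\rangle\ge\langle a_k-a,\lambda_ka_k-\lambda a\rangle\ge\tfrac12(\lambda_k+\lambda)\|a_k-a\|^2.$$
If $\|a_k-a\|$ stayed away from zero along a subsequence, then $\lambda=0$ and $\lambda_k\to0$ along it. This would give $a_k\to Ax=a$, a contradiction. Hence $A'$ is single-valued and continuous, and (i) follows.

(ii) For $\varepsilon>0$ put $\psi(a)=\varepsilon\|a\|+\frac\varepsilon2\|a\|^2$. The operator $(A')^{-1}+\partial\psi$ is maximal and strongly monotone, so its inverse $B$ is a Lipschitzian monotone mapping on $X$. Since $\partial\psi(0)=\varepsilon\mathbb B$, it vanishes on $A^{-1}0+\varepsilon\mathbb B$. Also $Bx=A'(x-v)$ for some $v\in\partial\psi(Bx)$, so that $\|Bx\|\le\delta$ and $\|v\|\le\varepsilon(1+\delta)$. It remains to take $\varepsilon$ small. □

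Let $\mathcal P(X)$ and $\mathcal N(X)$ consist of the continuous pseudocontractive and the nonexpansive self-mappings of $X$, respectively, that have a fixed point. We fix $\mathcal C=\mathcal P$ or $\mathcal C=\mathcal N$. When $\mathcal C=\mathcal N$, we also allow direct evaluation of $T$, indicated by the parameter value $r=*$ with $T_*=T$.

**Definition 2.4.** An *algorithm* on $X$ consists of parameters $r_n$, a point $x_0$, and continuous maps $\Phi_n:X^n\to X$, $n\ge1$. A *run* for $T\in\mathcal C(X)$ is a pair of sequences satisfying
$$x_n=\Phi_n(y_0,\dots,y_{n-1})\ \text{ for all }n\ge1,\qquad y_n=T_{r_n}x_n\ \text{ for all large }n.$$
The algorithm is *stable* if for every $T\in\mathcal C(X)$ there is $p(T)\in Fix(T)$ such that $x_n\to p(T)$ in every run for $T$.

The algorithm (1.1) is stable, because the conditions on its parameters survive a shift of the index. In general the definition allows $p(T)$ to depend on $T$ in any way. The next lemma restricts this dependence by an adversary argument of the kind used in complexity theory [15].

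**Lemma 2.5.** *For a stable algorithm on $X$, the following hold.*

(i) *If $S,T\in\mathcal C(X)$ agree near $p(T)$, then $p(S)=p(T)$.*

(ii) *Let closed convex sets $K_j$ decrease to $K\ne\emptyset$, and let $T^{(j)}\in\mathcal C(X)$ satisfy $p(T^{(j)})\in K_j\subset Fix(T^{(j)})$. Then $p(T^{(j)})\to p(T)$ for some $T\in\mathcal C(X)$ with $K\subset Fix(T)$.*

*Proof.* (i) In a run for $T$, both $x_n$ and $y_n$ tend to $p(T)$. The equation $y_n=T_{r_n}x_n$ involves the value of $T$ only at $y_n$ or at $x_n$. Thus the run is also a run for $S$.

(ii) Write $x_n(T)$ for the iterates of the run in which every evaluation is exact. For $r>0$ and $w=S_rx'$ we have $w=T_r(x'+r(Sw-Tw))$, and so
$$\|T_rx-S_rx'\|\le\|x-x'\|+r\|Tw-Sw\|.$$
For nonexpansive $T$ we also have $\|Tx-Sx'\|\le\|x-x'\|+\|Tx'-Sx'\|$. By induction, $T\mapsto x_n(T)$ is continuous for the topology of pointwise convergence on $\mathcal C(X)$.

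Put $p_j=p(T^{(j)})$. We construct $S^{(j)}\in\mathcal C(X)$ which fixes each point of $K_j$ and agrees with $T^{(j)}$ near $p_j$. By (i), $p(S^{(j)})=p_j$. Having $S^{(j)}$, we can therefore choose $n_j>n_{j-1}$, a finite set $E_j\supset E_{j-1}$ and $0<\kappa_j\le\kappa_{j-1}/2$ such that, for $T\in\mathcal C(X)$,
$$\max_{u\in E_j}\|Tu-S^{(j)}u\|\le\kappa_j\quad\Longrightarrow\quad\|x_{n_j}(T)-p_j\|<1/j.\tag{2.1}$$
We then arrange that $S^{(j+1)}$ differs from $S^{(j)}$ by at most $\kappa_j/2$ on $E_j$.

*The case $\mathcal C=\mathcal P$.* Take
$$S^{(j)}=I-B_1-\dots-B_{j-1}-A_j',$$
where $A_i'$ and $B_i$ come from Lemma 2.3, applied to $I-T^{(i)}$ with a bound $\delta_i\le2^{-i}$. Each $B_i$ vanishes near $K_i$, so $S^{(j)}$ has the required properties. To pass to $S^{(j+1)}$, choose $B_j$ within $\kappa_j/4$ of $A_j'$ on $E_j$, and choose $\delta_{j+1}\le\kappa_j/4$. The mappings $S^{(j)}$ converge uniformly to $T=I-\sum_iB_i\in\mathcal P(X)$.

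*The case $\mathcal C=\mathcal N$.* Start with $S^{(1)}=T^{(1)}$. Given $S^{(j)}$, choose $\theta\in(0,1)$ so small that $S'=(1-\theta)S^{(j)}+\theta T^{(j+1)}$ is within $\kappa_j/2$ of $S^{(j)}$ on $E_j$. Let $E'$ be the set of $u\in E_j$ with $S^{(j)}u\ne T^{(j+1)}u$. By strict convexity of the norm, there is $\delta>0$ such that
$$\|S'u-p_{j+1}\|+2\delta<\|u-p_{j+1}\|,\quad\forall u\in E'.$$
At all other points of $E_j\cup K_{j+1}$ we have $S'=T^{(j+1)}$. Hence the mapping equal to $S'$ on $E_j\cup K_{j+1}$ and to $T^{(j+1)}$ on $p_{j+1}+\delta\mathbb B$ is well defined and nonexpansive. Let $S^{(j+1)}$ be a nonexpansive extension of it. The mappings $S^{(j)}$ converge pointwise on $K\cup\bigcup_jE_j$, and we let $T$ be a nonexpansive extension of their limit.

In both cases $K\subset Fix(T)$, and $T$ satisfies the premise of (2.1) for every $j$. Since $x_{n_j}(T)\to p(T)$, we get $p_j\to p(T)$. □

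For a stable algorithm we put
$$s(K)=p(P_K),\qquad D(x)=\{v\in X:s([x,x+v])\ne x\}.$$
All sets to which $s$ is applied are nonempty, closed and convex. Note that $0\notin D(x)$.

**Lemma 2.6.** *For a stable algorithm on $X$, the following hold.*

(i) *$p(T)=s(Fix(T))$. If $s(K)\in K'\subset K$, then $s(K')=s(K)$.*

(ii) *If $K_j$ decrease to $K\ne\emptyset$, then $s(K_j)\to s(K)$.*

(iii) *$D(x)$ is invariant under positive scalars, and $s(K)$ is the only $p\in K$ with $(K-p)\cap D(p)=\emptyset$.*

(iv) *If $p,q\in K_j$ for all $j$ and $s(K_j)\rightharpoonup q$, then $s(K_j)\to q$ and $s([p,q])=q$.*

(v) *$D(x)$ is closed under addition. In particular, it never contains both $v$ and $-v$.*

(vi) *If $v\in D(x)$, then for every sufficiently small $\lambda>0$ there is $\delta>0$ such that $x+\lambda v-y\in D(y)$ whenever $\|y-x\|\le\delta$.*

*Proof.* (i) Suppose that $p(S)$ and $p(T)$ both lie in $Fix(S)\cap Fix(T)$. Apply Lemma 2.5(ii) to the sequence $S,T,S,T,\dots$ with $K_j=[p(S),p(T)]$. It gives $p(S)=p(T)$, and both assertions follow.

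(ii) Take $T^{(j)}=P_{K_j}$ in Lemma 2.5(ii). The limit $p(T)$ lies in $K\subset Fix(T)$, so it equals $s(K)$ by (i).

(iii) For $t>0$, the projections onto $[x,x+v]$ and $[x,x+tv]$ agree near $x$, so Lemma 2.5(i) gives the invariance. By (i), $s(K)$ has the stated property. If $p$ also has it, then $s([p,s(K)])$ equals both $p$ and $s(K)$.

For the remaining assertions we need an observation. Given $K$ and $\varepsilon>0$, let $w=s(K+\varepsilon\mathbb B)$ and $k=P_Kw$. Put $U=X$ if $\|k-w\|<\varepsilon$, and $U=\{u:\langle k-w,u-w\rangle>0\}$ otherwise. Then $K\subset U$, and each segment from $w$ to a point of $U$ starts inside $k+\varepsilon\mathbb B$. By (iii),
$$w=s(\operatorname{conv}(\{w\}\cup Q))\quad\text{for every bounded closed convex }Q\subset U.\tag{2.2}$$
By (ii), $w$ can be made arbitrarily close to $s(K)$. We call $(w,U)$ a *supporting pair* for $K$. Both $U$ and its complement are convex.

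(iv) Choose supporting pairs $(w_j,U_j)$ for $K_j$ with $w_j-s(K_j)\to0$. Choose closed half-spaces $V_j\subset U_j$ with $p,q$ in their interiors. Since $w_j\rightharpoonup q$, every subsequence has a further subsequence along which $w_i\in V_j$ for $i>j$. Along it, let $Q_j$ be the closed convex hull of $\{p,q\}\cup\{w_i:i\ge j\}$. Then $Q_{j+1}\subset U_j$, so $s(Q_j)=w_j$ by (2.2). By the separation theorem, $\bigcap_jQ_j=[p,q]$. Thus $w_j\to s([p,q])$ along this subsequence by (ii), and the limit must be $q$.

(v) Suppose that $u,v\in D(x)$ but $u+v\notin D(x)$. Choose supporting pairs $(w_j,U_j)$ for $[x,x+\frac12(u+v)]$ with $w_j\to x$. Each $U_j$ contains $x+u$ or $x+v$, say $x+u$ for infinitely many $j$. Then (2.2) and (iv) give $s([x,x+u])=x$, a contradiction.

(vi) Write $p=s([x,x+v])=x+\lambda_0v$, and let $p'=x+\lambda v$ with $0<\lambda<\lambda_0$. If the assertion fails for this $\lambda$, there are $y_j\to x$ with $s([y_j,p'])=y_j$. Choose supporting pairs $(w_j,U_j)$ for these segments with $w_j\to x$.

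If $x\in U_j$ infinitely often, then (2.2) and (iv) give $s([x,p'])=x$, contrary to $\lambda v\in D(x)$. So for large $j$ we have $x\notin U_j$ and $p'\in U_j$, whence $[p',p]\subset U_j$. By (2.2), $w_j=s(\operatorname{conv}\{w_j,p',p\})$.

The triangle $K_j=\operatorname{conv}\{w_j,x,p\}$ is the union of $\operatorname{conv}\{w_j,p',p\}$ and $\operatorname{conv}\{w_j,x,p'\}$. If $s(K_j)$ lies in the first of these, it equals $w_j$ by (i). So it always lies in the second, and a subsequence of $s(K_j)$ converges to some $q\in[x,p']$. Now (iv) gives $s([p,q])=q$, while (i) gives $s([p,q])=p\ne q$. □

## 3. Iterative algorithms

The following conventions remain in force until the end of the paper:

- $\mathcal A$ is an algorithm on $H$ in the sense of Definition 2.4;
- $H^N$ is the Hilbert direct sum of $N$ copies of $H$;
- $\mathcal A^N$ is the algorithm on $H^N$ with the same parameters $r_n$, initial point $(x_0,\dots,x_0)$, and iterates
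$$x_n^i=\Phi_n(y_0^i,\dots,y_{n-1}^i),\qquad i=1,\dots,N;$$
- $p$, $s$ and $D$ refer to $\mathcal A^N$ when their arguments live in $H^N$.

The copies in $\mathcal A^N$ exchange no information. Each receives only its own coordinate of $T_{r_n}x_n$.

**Theorem 3.1.** *Suppose that $\mathcal A^4$ is stable. Then $\mathcal A^N$ is stable for $N\le4$, and there is a maximal monotone operator $G:H\to2^H$ with the following properties.*

(i) *$Gx\ne\emptyset$ for all $x\in H$, and $G$ is strictly monotone and of type $(S)_+$.*

(ii) *For $N\le4$ and $T\in\mathcal C(H^N)$, the limit $p(T)$ is the unique $p\in Fix(T)$ for which there are $g_i\in Gp_i$ with*
$$\sum_{i=1}^N\langle g_i,q_i-p_i\rangle\ge0,\quad\forall q\in Fix(T).\tag{3.1}$$

*Such an operator $G$ is unique up to a positive factor.*

*Proof.* A run for $T\in\mathcal C(H^N)$, paired with a run for the identity on $H^{4-N}$, is a run for $T\times I$. Hence $\mathcal A^N$ is stable. Pairing runs also shows that
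$$s(K\times K')=(s(K),s(K'))\tag{3.2}$$
when at most four coordinates are involved. Moreover, $s$ commutes with permutations of the coordinates. The rest of the argument has seven steps.

**Step 1.** We record the rules for combining directions. A *move* is a pair $m=(x,u)\in H\times H$. We write $tm=(x,tu)$ and $\overline m=(x,-u)$. A list of $N\le4$ moves $(x_i,u_i)$ is *improving* if $(u_1,\dots,u_N)\in D((x_1,\dots,x_N))$. Put $z=s(H)$. The single move $(x,z-x)$ is improving for every $x\ne z$.

Being improving is unaffected by reordering the list, by multiplying all its moves by the same $t>0$, or, by (3.2), by adjoining moves $(x,0)$. Two improving lists together form an improving list, by Lemma 2.6(v). Two nonimproving lists together form a nonimproving list, by (3.2) for a product of segments. Consequently,
$$\{a,b\}\text{ and }\{c,d\}\text{ improving}\quad\Longrightarrow\quad\{a,d\}\text{ or }\{c,b\}\text{ improving}.\tag{3.3}$$
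Furthermore, for $u\ne0$ and $t>0$,
$$\{(x,u),(x,-u)\}\text{ is not improving},\qquad\{(x,u),(x+tu,-u)\}\text{ is improving}.\tag{3.4}$$
Indeed, if $(u,-u)$ belonged to $D((x,x))$, then so would its negative, by symmetry. For the second assertion, the segment from $(x,x+tu)$ to $(x+tu,x)$ is invariant under the exchange of coordinates, so $s$ selects its midpoint.

**Step 2.** We prove that for every improving move $a=(q,w)$ and every move $m=(x,u)$, the number
$$R(a,m)=\inf\{t>0:\{m,ta\}\text{ is improving}\}$$
is finite. This is clear if $u=0$. Otherwise apply Lemma 2.6(vi) to $(0,w)\in D((x+u,q))$. For suitable $\lambda>0$ and $\varepsilon\in(0,1)$, and with $x'=x+(1-\varepsilon)u$, it gives $(\varepsilon u,\lambda w)\in D((x',q))$. Thus $\{(x',u),ta\}$ is improving for $t=\lambda/\varepsilon$. By (3.4), $\{(x,u),(x',-u)\}$ is improving and $\{(x',u),(x',-u)\}$ is not. Hence $\{m,ta\}$ is improving by (3.3).

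By Lemma 2.6(v), $\{m,ta\}$ is improving for every $t>R(a,m)$. In particular, $R(a,\overline a)\ge1$ by (3.4).

**Step 3.** We assign a real value to every move. Let $a,a'$ be improving, and let $t>R(a,m)$, $t'>R(a',m')$ and $\lambda>0$. Applying (3.3) to $\{m,ta\}$ and $\{\lambda m',\lambda t'a'\}$ gives
$$R(a',m)\le\lambda t'\quad\text{or}\quad R(a,m')\le t/\lambda.$$
Since $\lambda$ is arbitrary, $R(a',m)R(a,m')\le tt'$. Taking infima and using symmetry, we obtain
$$R(a,m)R(a',m')=R(a,m')R(a',m).$$
Fix an improving move $a_0$ and put $c(m)=R(a_0,m)$. Then $R(a,m)c(\overline a)=R(a,\overline a)c(m)$, and the choice $m=\overline{a_0}$ shows that $c(\overline a)>0$. Therefore
$$R(a,m)=\frac{c(m)}{v(a)},\qquad\text{where } v(a)=\frac{c(\overline a)}{R(a,\overline a)}>0.$$

Define $\sigma(m)=-v(m)$ if $m$ is improving, and $\sigma(m)=c(m)$ otherwise. Then $\sigma(tm)=t\sigma(m)$ for $t\ge0$, and $m$ is improving exactly when $\sigma(m)<0$. For any two moves,
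$$\sigma(a)+\sigma(b)<0\ \Longrightarrow\ \{a,b\}\text{ improving}\ \Longrightarrow\ \sigma(a)+\sigma(b)\le0.\tag{3.5}$$
If exactly one of the two moves is improving, this follows from the formula for $R$. Otherwise it follows from Step 1. Combining (3.4) and (3.5), we get
$$-\sigma(x,-u)\le\sigma(x,u)\le-\sigma(x+tu,-u),\quad\forall t>0.\tag{3.6}$$

**Step 4.** We prove that $\sigma(x,\cdot)$ is sublinear and obtain two estimates. Fix $e\ne0$. By (3.6), the intervals
$$[-\sigma(z+te,-e),\ \sigma(z+te,e)]\subset(0,\infty),\qquad t>0,$$
have disjoint interiors. Hence one of them is a single point. After rescaling $e$ and multiplying $\sigma$ by a positive constant, the point $\xi=z+e$ satisfies
$$\sigma(\xi,te)=t,\quad\forall t\in\mathbb R.$$
Let $t>\sigma(x,u)$ and $t'>\sigma(x,u')$. By (3.5), both $(u,-te)$ and $(u',-t'e)$ belong to $D((x,\xi))$. So does their sum, and (3.5) gives $\sigma(x,u+u')\le t+t'$. This proves sublinearity.

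Next apply Lemma 2.6(vi) to $(u,-te)$ and use (3.5). If $\sigma(x,u)<t$, there are $\lambda\in(0,1]$ and $\delta>0$ such that
$$\sigma(y,x+\lambda u-y)\le\lambda t\quad\text{whenever }\|y-x\|\le\delta.\tag{3.7}$$
With $u=0$ and $t=1$, this gives $\sigma(y,x-y)\le1$ for $\|y-x\|\le\delta_x$, say. For a more distant $y$, let $y'\in[x,y]$ be at distance $\delta_x$ from $x$. Then $\sigma(y,x-y)\le\sigma(y',x-y)$ by (3.6). Hence
$$\sigma(y,x-y)\le\max\{1,\|x-y\|/\delta_x\},\quad\forall y\in H.\tag{3.8}$$

**Step 5.** We construct the operator. Put
$$Gx=\{g\in H:\langle g,u\rangle\le\sigma(x,u)\text{ for all }u\in H\}.$$
It is monotone by (3.6).

*The domain of $G$ is dense.* Let $x\in H$ and $0<\varepsilon<\|e\|$. Let $(y,q)$ be the point selected from the closed ball of radius $\varepsilon$ about $(x,\xi)$ in $H\times(\xi+\mathbb Re)$. Since $\sigma(q,-e)<0$, this point is not the center. Put $g=x-y$ and $h=\langle\xi-q,e\rangle$. Every direction $(u,te)$ with $\langle g,u\rangle+th>0$ leads into the ball, and so satisfies
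$$\sigma(y,u)+\sigma(q,te)\ge0.$$
The direction $(0,-e)$ excludes $h<0$. The directions $(g,-te)$ with $t$ large exclude $h=0$. Thus $h>0$, and
$$\sigma(y,u)\ge-(1+\|g\|/h)\,\sigma(q,e)\quad\text{for }\|u\|\le1.$$
By the Hahn–Banach theorem, a sublinear function that is bounded below on the unit ball has a continuous linear minorant. Hence $Gy\ne\emptyset$.

*The operator $G$ is bounded near every point of $H$.* We use the function of Coodey and Simons [4],
$$\chi(x)=\sup\Big\{\frac{\langle g,x-y\rangle}{1+\|y\|}:y\in H,\ g\in Gy\Big\}.$$
It is convex and lower semicontinuous, and it is finite by (3.8). Hence it is continuous. If $\chi\le M$ on the ball of radius $2\delta$ about $x$, then $\delta\|g\|\le M(1+\|y\|)$ whenever $\|y-x\|\le\delta$ and $g\in Gy$.

*If $y_j\to x$, $g_j\in Gy_j$ and $g_j\rightharpoonup g$, then $g\in Gx$.* Indeed, for $t>\sigma(x,u)$, (3.7) gives $\langle g_j,x+\lambda u-y_j\rangle\le\lambda t$ for large $j$. Hence $\langle g,u\rangle\le t$.

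These three facts show that $Gx\ne\emptyset$ for all $x$. By (3.6), $\sigma(x,u)\le\langle g,u\rangle$ for $g\in G(x+u)$. Thus $\sigma(x,\cdot)$ is bounded above near zero, hence continuous, and
$$\sigma(x,u)=\max_{g\in Gx}\langle g,u\rangle.\tag{3.9}$$
Finally, suppose that $(x,g)$ is monotonically related to the graph of $G$. Then $\langle g,u\rangle\le\langle g_j,u\rangle$ for $g_j\in G(x+u/j)$. Passing to a weak cluster point gives $\langle g,u\rangle\le\sigma(x,u)$. So $g\in Gx$, and $G$ is maximal.

From now on we write $\mathbf G$ for $G\times\dots\times G$ on $H^N$, and $\Sigma(\mathbf x,\mathbf u)=\sum_i\sigma(x_i,u_i)$ for the support function of $\mathbf G\mathbf x$.

**Step 6.** We prove that $G$ is strictly monotone. Otherwise there are $\mathbf x=(x,y)$ with $x\ne y$ and $\mathbf g\in\mathbf G\mathbf x$ such that $\langle\mathbf g,\mathbf u\rangle=0$, where $\mathbf u=(y-x,x-y)$. Put $\mathbf x'=\mathbf x+\frac14\mathbf u$ and $\mathbf v=(z,z)-\mathbf x'$. The two coordinates of $\mathbf x'$ differ, so $\Sigma(\mathbf x',\mathbf v)<0$. Also $\mathbf u\in D(\mathbf x')$ by (3.4).

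Choose $\mathbf h_\varepsilon\in\mathbf G(\mathbf x'+\varepsilon\mathbf v)$ and fix a small $\lambda>0$. For all small $\varepsilon>0$, Lemma 2.6(vi) and (3.5) give
$$\langle\mathbf h_\varepsilon,\lambda\mathbf u-\varepsilon\mathbf v\rangle\le0,$$
while monotonicity gives $\langle\mathbf h_\varepsilon-\mathbf g,\frac14\mathbf u+\varepsilon\mathbf v\rangle\ge0$. Eliminating $\langle\mathbf h_\varepsilon,\mathbf u\rangle$, we find
$$4\lambda\langle\mathbf g,\mathbf v\rangle\le(1+4\lambda)\langle\mathbf h_\varepsilon,\mathbf v\rangle.$$
By Step 5, $\limsup_{\varepsilon\to0}\langle\mathbf h_\varepsilon,\mathbf v\rangle\le\Sigma(\mathbf x',\mathbf v)$. Letting first $\varepsilon\to0$ and then $\lambda\to0$ yields $\Sigma(\mathbf x',\mathbf v)\ge0$, a contradiction.

**Step 7.** We prove (ii), property $(S)_+$ and uniqueness.

First, a list of at most four moves with negative total value is improving. This is clear if all its moves are improving. Otherwise let $a_i$ be its improving moves and $b_k$ the others, and put $W=-\sum_i\sigma(a_i)$. Put $\beta_i=-\sigma(a_i)/W$, and choose numbers $\theta_k>\sigma(b_k)/W$ with sum $1$. Each pair $\{\theta_ka_i,\beta_ib_k\}$ is improving by (3.5). The corresponding directions, padded with zeros, add up to the direction of the given list.

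It follows that $p=s(K)$ satisfies $\Sigma(p,q-p)\ge0$ for all $q\in K$, whenever $K\subset H^N$ and $N\le4$. Since $\mathbf Gp$ is convex and weakly compact, (3.9) and the minimax theorem [7] give (3.1) on $K$. By strict monotonicity there is no other solution. With Lemma 2.6(i), this proves (ii). Applied to segments, it gives
$$D(\mathbf x)=\{\mathbf u:\Sigma(\mathbf x,\mathbf u)<0\}.\tag{3.10}$$

Now let $y_j\rightharpoonup x$, $g_j\in Gy_j$ and $\limsup\langle g_j,y_j-x\rangle\le0$. Put
$$\varepsilon_j=\frac{\max\{0,\langle g_j,y_j-x\rangle\}}{\sigma(z+e/2,\,e)},\qquad\mathbf w_j=(y_j,\xi-\varepsilon_je),\qquad\mathbf q=(x,\xi).$$
Then $\varepsilon_j\to0$, and (3.6) gives $\Sigma(\mathbf w_j,\mathbf q-\mathbf w_j)\ge0$ for large $j$. Thus $s([\mathbf w_j,\mathbf q])=\mathbf w_j\rightharpoonup\mathbf q$, and Lemma 2.6(iv) gives $y_j\to x$.

Finally, let $G'$ be another operator as in the theorem, with support function $\sigma'$. It also satisfies (3.10). Hence $\sigma'(m)/\sigma'(a)=-R(a,m)=\sigma(m)/\sigma(a)$ for all improving $a$ and nonimproving $m$. Taking first $a=a_0$ and then $m=\overline{a_0}$ shows that $\sigma'$ is a positive multiple of $\sigma$. □

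We next recover the hypotheses of (1.1). For a vector $h$, let $T^hx=T(x-h)+h$ be the translate of $T$, so that $Fix(T^h)=Fix(T)+h$.

**Theorem 3.2.** *Suppose that $\mathcal A^4$ is stable, and let $G$ be given by Theorem 3.1. The following are equivalent.*

(a) *There is $L>0$ such that $\|p(T^h)-p(T)\|\le L\|h\|$ for all $T\in\mathcal C(H^4)$ and $h\in H^4$.*

(b) *$G$ is single-valued, $\rho$-Lipschitzian and $\eta$-strongly monotone for some $\rho,\eta>0$.*

*Under* (a) *one can take $\rho/\eta=8L^2$, and under* (b) *one can take $L=\rho/\eta$. When these conditions hold, $\mathcal A$ has the same limit as* (1.1) *with $V=0$ and $F=G$, for every $T\in\mathcal C(H)$.*

*Proof.* Assume (b), and put $p=p(T)$ and $p'=p(T^h)$. Test their variational inequalities at $p'-h$ and $p+h$, respectively, and add. This gives
$$\langle\mathbf Gp'-\mathbf Gp,p'-p\rangle\le\langle\mathbf Gp'-\mathbf Gp,h\rangle,\tag{3.11}$$
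so (a) holds with $L=\rho/\eta$. The last assertion follows by comparing (3.1) with (1.2).

Now assume (a), and put $c=1/(2L)$.

**Step 1.** We compare the increments of $G$ at two unrelated points. Let $x,y\in H$, $u\ne0$ and $\|h\|\le c\|u\|$. We claim that
$$c\|u\|\,\|g'-g\|\le\langle g_+-g_-,u\rangle\tag{3.12}$$
for all $g_\pm\in G(x\pm u)$, $g\in Gy$ and $g'\in G(y+h)$.

Let $\|v\|\le c\|u\|$, and put
$$\mathbf x=(x,x,y,y),\qquad\mathbf u=(u,-u,v,-v),\qquad\mathbf k=(0,0,h-v,v).$$
Some element of $\mathbf G\mathbf x$ is orthogonal to $\mathbf u$, so $s(\mathbf x+\mathbb R\mathbf u)=\mathbf x$. Write
$$\mathbf w=s(\mathbf x+\mathbf k+\mathbb R\mathbf u)=\mathbf x+\mathbf k+t\mathbf u.$$
Apply (a) and retain only the first two coordinates of $\mathbf w-\mathbf x$. We obtain
$$\sqrt2\,|t|\,\|u\|\le L\|\mathbf k\|\le\sqrt5\,Lc\|u\|,$$
and hence $t<1$.

By (3.1), some element of $\mathbf G\mathbf w$ is orthogonal to $\mathbf u$. Since
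$$\mathbf w+(1-t)\mathbf u=(x+u,\ x-u,\ y+h,\ y),$$
monotonicity gives $\langle g_+-g_-,u\rangle+\langle g'-g,v\rangle\ge0$. Minimizing over $v$ proves (3.12).

**Step 2.** We pass to arbitrary distances. Let $a\ne b$ and $y,y'$ be points of $H$, and let $g_a\in Ga$, $g_b\in Gb$, $g\in Gy$, $g'\in Gy'$. Divide $[a,b]$ into $n$ equal parts, put $u=(b-a)/(2n)$, and choose values of $G$ at the interior division points. On at least one part, the right side of (3.12) is at most $\langle g_b-g_a,u\rangle/n$.

We can join $y$ to $y'$ by at most $1+2n\|y-y'\|/(c\|b-a\|)$ steps of length at most $c\|u\|$. Apply (3.12) to each step, add, and let $n\to\infty$. The result is
$$\|g'-g\|\le8L^2\,\frac{\langle g_b-g_a,b-a\rangle}{\|b-a\|^2}\,\|y'-y\|.$$
Let $\eta\ge0$ be the infimum of the displayed fraction over all choices of $a,b,g_a,g_b$. Then $G$ is single-valued and $8L^2\eta$-Lipschitzian. A strictly monotone mapping is not constant, so $\eta>0$. By the definition of $\eta$, $G$ is $\eta$-strongly monotone. □

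For affine algorithms, neither coupling nor a Lipschitz condition has to be assumed.

**Theorem 3.3.** *Suppose that $\dim H\ge3$, that $\mathcal A$ is stable, and that every $\Phi_n$ is affine. Then there are $z\in H$, $\eta>0$ and a bounded linear operator $B$ with $\langle Bx,x\rangle\ge\eta\|x\|^2$ on $H$ such that, for every $T\in\mathcal C(H)$, the limit $p(T)$ is the unique solution of* (1.2) *with $Gx=B(x-z)$.*

*Proof.* Fix $u\ne0$. For $T=P_{x+\mathbb Ru}$, the values $Ty$ and $T_ry=(y+rTy)/(1+r)$ are continuous affine functions of $(x,y)$. Hence the exact iterates are continuous affine functions of $x$. By the Banach–Steinhaus theorem, so is their limit.

Move the origin to $z=s(H)$. Then
$$s(x+\mathbb Ru)=x-m_u(x)u,$$
where $m_u$ is a continuous linear functional with $m_u(u)=1$. By Lemma 2.6(i), (iii) and (v),
$$u\in D(x)\iff m_u(x)<0,\qquad-u\in D(x)\iff m_u(x)>0.$$

**Step 1.** We prove that for $x\ne0$, the vector $-x$ is an interior point of $D(x)\cap E$ in every finite-dimensional subspace $E\ni x$. Since $D(x)$ is convex and contains $-x$, it suffices to find, for each $v$ independent of $x$, a number $t>0$ with $u_t:=tv-x\in D(x)$.

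If there is none, then $m_{u_t}(x)\ge0$ and $t\,m_{u_t}(v)=1+m_{u_t}(x)>0$ for all $t>0$. Thus
$$-u_t\in D(\alpha x+\beta v),\quad\forall\,t,\alpha,\beta>0.\tag{3.13}$$
For large $\alpha$ we have $m_x(\alpha x+v)>0$, that is, $-x\in D(\alpha x+v)$. Lemma 2.6(vi) then gives $\varepsilon v-\lambda x\in D(\alpha x+(1-\varepsilon)v)$ for some $\lambda>0$ and $\varepsilon\in(0,1)$. This contradicts (3.13) with $t=\varepsilon/\lambda$.

**Step 2.** We prove that $m_u,m_v$ are linearly independent whenever $u,v$ are. Otherwise both vanish at some nonzero $x\in\operatorname{span}\{u,v\}$, so that $D(x)$ misses the lines $\mathbb Ru$ and $\mathbb Rv$. Let $E\ni u,v$ be a three-dimensional subspace, and let $W$ be the closure of $D(x)\cap E$. Its interior in $E$ lies in $D(x)$ and contains $-x$.

Separation gives linear functionals $f,f'$ on $E$, nonpositive on $W$, with $f(u)=f'(v)=0$ and $f(x)=f'(x)=1$. They are independent because $x\in\operatorname{span}\{u,v\}$. Let $w_0$ maximize $f+f'$ over the unit vectors of $W$, and call the maximum $-\kappa\le0$. Thus $(f+f')(w)\le-\kappa\|w\|$ on $W$.

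If $\kappa>0$, choose a nonzero $b\in E$ with $b\perp w_0$ and $(f+f')(b)=0$. If $\kappa=0$, then $f(w_0)=f'(w_0)=0$, and we choose $b\in E$ with $f(b)=1$ and $f'(b)=-1$. In either case $w_0\pm tb\notin W$ for every $t>0$.

Choose first $t>0$ and then $\theta>0$ sufficiently small. By Step 1 at $w_0$, the vectors $w_\pm=w_0-\theta x\pm tb$ satisfy
$$w_\pm\notin W,\qquad-w_\pm\in D(w_0),\qquad w:=w_++w_-\in\operatorname{int}_EW.$$
Hence $m_{w_\pm}(x+\varepsilon w_0)>0$ for all $\varepsilon>0$. By Lemma 2.6(v), $m_w(x+\varepsilon w_0)>0$ as well. Letting $\varepsilon\to0$ gives $m_w(x)\ge0$, contrary to $w\in D(x)$.

**Step 3.** We represent all the $m_u$ by one linear map. Let $u,v$ be independent. By Step 2, there is $y$ with $m_u(y)<0$ and $m_v(y)<0$. If $m_u(x)=m_v(x)=0$, then $u+v\in D(y+tx)$ for every real $t$, so $m_{u+v}(x)=0$. Thus $m_{u+v}\in\operatorname{span}\{m_u,m_v\}$.

Therefore $\mathbb Ru\mapsto\mathbb Rm_u$ is injective and preserves collinearity. Its image is not contained in a line, since $\dim H\ge3$ and no nonzero vector is annihilated by all the $m_u$. By Lemma 2.2, there is a linear map $M:H\to H$ such that
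$$\langle Mu,u\rangle\ne0,\qquad m_u(x)=\frac{\langle Mu,x\rangle}{\langle Mu,u\rangle},\quad\forall u\ne0.$$
The sign of $\langle Mu,u\rangle$ is constant on every punctured plane through the origin, hence on $H\setminus\{0\}$. We may take it to be positive.

**Step 4.** We prove that $M$ is bounded. For $g\ne0$, let $x_g=s(\{x:\langle g,x\rangle=1\})$. Then $\langle Mu,x_g\rangle=0$ for $u\perp g$, and so
$$\langle Mu,x_g\rangle=\langle Mx_g,x_g\rangle\langle g,u\rangle,\quad\forall u\in H.\tag{3.14}$$
If $u_k\to0$ and $Mu_k\to g\ne0$, then (3.14) gives $\langle g,x_g\rangle=0$, which is false. By the closed graph theorem, $M$ is bounded.

Put $B=M^*$. Then $D(x)=\{u:\langle Bx,u\rangle<0\}$, so Lemma 2.6(i) and (iii) identify $p(T)$ with the unique solution of (1.2). By (3.14), $B$ is surjective.

**Step 5.** We prove strong monotonicity. Suppose that $\|e_k\|=1$ and $\beta_k=\langle Be_k,e_k\rangle\to0$. The form $\langle Bx,x\rangle$ is weakly lower semicontinuous and positive off the origin, so $e_k\rightharpoonup0$. The sequence $e_k/\beta_k$ is unbounded. By the uniform boundedness principle, after passing to a subsequence and changing signs, there is $g$ with $\langle g,e_k\rangle\le-\beta_k$ for all $k$.

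Write $g=Bq$. Then $\langle B(q+e_k),-e_k\rangle\ge0$, and so $s([q,q+e_k])=q+e_k$. These points converge weakly but not strongly to $q$, contrary to Lemma 2.6(iv). □

**Remark 3.4.** (1) Theorem 3.2 is a converse to the convergence theorems of Yamada [19], Tian [18] and Jung [9] on the whole space. Within Definition 2.4, no added memory, inertia or nonlinearity can produce limits beyond those of (1.1) while preserving the stability of four copies and condition (a). Theorem 3.3 plays the same role for the strong positivity of the linear operator in [12], with self-adjointness not required.

(2) The order $L^2$ in Theorem 3.2 cannot be lowered when $\dim H\ge2$. Take (1.1) with $V=0$ and a self-adjoint $F$ with spectrum $\{\eta,\rho\}$. Then (3.11) and the Cauchy–Schwarz inequality for $\langle F\cdot,\cdot\rangle$ give (a) with $L=\sqrt{\rho/\eta}$, while $G$ must be a multiple of $F$.

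(3) Stability of one copy does not suffice in Theorem 3.1. Let $H=\mathbb R^2$, $\|e\|=1$, $\varphi(x)=\|x\|+\|x-e\|$, $r_n=1$, $\alpha_n=(n+1)^{-1/2}$, and
$$x_{n+1}=\operatorname*{argmin}_x\Big\{\alpha_n\varphi(x)+\alpha_n^2\|x\|+\tfrac12\|x-y_n\|^2\Big\}.$$
Let $p$ be the point of least norm in $Fix(T)\cap[0,e]$ if this set is nonempty. Otherwise let $p$ be the minimizer of $\varphi$ on $Fix(T)$, which is unique because the level curves are ellipses. For large $n$, every run satisfies $\|y_{n+1}-p\|^2\le\|y_n-p\|^2-\Theta_n(x_{n+1})$, where
$$\Theta_n(x)=\|x-T_1x\|^2+2\alpha_n(\varphi(x)-\varphi(p))+2\alpha_n^2(\|x\|-\|p\|).$$
For each $\delta>0$, compactness and the coercivity of $\varphi$ give $c>0$ such that $\Theta_n(x)\ge c\alpha_n^2$ whenever $\|x-p\|\ge\delta$ and $n$ is large. Since $\sum\alpha_n^2=\infty$ and $x_{n+1}-y_n\to0$, the algorithm is stable with limit $p$. However, $D(e/2)=\{-te:t>0\}$ is not open, so (3.9) and (3.10) cannot hold.

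(4) Convergence of exact runs alone does not suffice either. Let $\dim H\ge2$, $e\ne0$, $x_0=0$, $r_n=1$, $\alpha_n=1/(n+2)$, and
$$x_{n+1}=\alpha_n\|y_0\|e+(1-\alpha_n)y_n.$$
The exact runs of any number of copies are Halpern iterations, and so converge strongly. For one copy the limit is $P_{Fix(T)}(\|T_10\|e)$. If $K$ is a line parallel to $e$ that misses the origin, this limit differs for $P_K$ and $\frac12(I+P_K)$, which have the same fixed points.

(5) We have not determined whether two or three copies suffice in Theorem 3.1. Nor do we claim that every operator with the properties in Theorem 3.1(i) arises from an algorithm.
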